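# A Locally Complete Class of EM Algorithms. Computational Sufficiency and the Price of Intractable Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract—** When the posterior distribution of the latent variables cannot be sampled, the stochastic approximation EM algorithm (SAEM) is run with an approximate sampler. We ask what is then lost, and whether any other method could do better. We consider models whose complete data form a canonical exponential family and can be simulated. Given any algorithm with bounded output on $N$ observations, we build an approximate E-step whose average over the data suffices to reproduce the expected output, up to a prescribed error, at all parameters within $H/\sqrt N$ of a reference point. The construction calls the algorithm a number of times polynomial in $N$ and $e^{H^2}$. The sample size it requires does not depend on the latent dimension. If this E-step retains information in every direction, the output of a debiased SAEM can replace the average. We then consider mixed-effects models with inverse-polynomial Fisher information. We prove that the Cramér–Rao bound is attainable in polynomial time, over all the variances of the random effects, if and only if two tasks can be solved in polynomial time: locating the parameter roughly, and approximately sampling the posterior for typical observations.

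**Index Terms—** EM-like algorithm, stochastic approximation, sufficiency, Cramér–Rao bound, posterior sampling, computational complexity.

## 1 Introduction

The EM algorithm [1] fits an incomplete data model by alternating a conditional expectation of the sufficient statistics with a complete-data maximization. Its stochastic approximation version, the SAEM [2], only needs draws from the posterior distribution of the latent variables. It has become a standard tool for nonlinear mixed-effects models [3]. In many models, however, these draws are the bottleneck.

Allassonnière and Chevallier [4] therefore introduced the approximated-SAEM. There, the posterior is replaced by a more convenient distribution, such as a tempered posterior or the output of approximate Bayesian computation [5]. They proved convergence to stationary points of the likelihood under their hypothesis (A), which requires the bias of the sampler to vanish along the iterations. Lartigue, Durrleman and Allassonnière [6] treated deterministic approximations under a similar condition, and Gruffaz *et al.* [7] bounded the effect of a persistent bias.

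These works analyze given algorithms. They do not say what is achievable when accurate sampling is out of reach. A method unrelated to EM might extract information that no affordable E-step can see. It might even match the precision of maximum likelihood without solving the sampling problem.

We rule out both possibilities, in the following sense. Suppose that the complete data form a canonical exponential family that can be simulated. Then any algorithm with bounded output can be converted into an approximate E-step, whose average over the data does as well as the algorithm in a $1/\sqrt N$-neighborhood of a reference point. The overhead is polynomial for a fixed neighborhood, and the result covers tests, estimators and all other bounded decision rules. For mixed-effects models whose Fisher information is not too small, we deduce that an estimator attaining the Cramér–Rao bound at all variances can be converted into a posterior sampler. Accurate sampling, as required by (A), is thus necessary for efficiency whatever the method. Neither result rests on a complexity conjecture.

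Without computational constraints, the local sufficiency of the exact score is due to Le Cam; see [8]. The closest computational result we know is that of Marcussen, Putterman and Vadhan [9]. For two simple hypotheses and non-uniform circuits, they reduce testing from many samples to an information-theoretic problem between two surrogate distributions. Our surrogate is constructed by an algorithm and serves a continuum of parameters. It is an exponential family whose statistic is an E-step. Cramér–Rao bounds within a prescribed linear class of statistics follow by projecting the score (see [10] for low-degree polynomials), whereas our algorithm is arbitrary.

Several ingredients are borrowed. The learning step adapts the boosting arguments of [11], [12], and regression of the complete-data score on simulated observations appears in [13]. The debiasing is the idea of simulated moments and indirect inference [14], [15], and we claim no novelty for it. Passing from posterior means to samples is stochastic localization [16], [17], with a discretization argument close to [18]. To our knowledge, the reduction from an arbitrary algorithm to an E-step and the resulting equivalence are new.

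In Section 2, we describe the debiased SAEM and prove the sufficiency theorem. Section 3 applies it to mixed-effects models and proves the equivalence. Classical inequalities and routine estimates are gathered in the appendices.

## 2 Estimation through an Approximate E-Step

An observation $y$ comes with a latent variable $z$. We write $q(y,z;\theta)$ for the complete likelihood, with $\theta\in\mathbb R^p$, and $q(y;\theta)$ for the observed one. The Fisher information of one observation is $I(\theta)$. The data are $N$ independent observations $y_1,\dots,y_N$.

We denote by $|\cdot|$ the Euclidean norm, by $\|\cdot\|$ and $\|\cdot\|_F$ the operator and Frobenius norms, and by $\preceq$ the order of symmetric matrices. In matrix expressions, a scalar stands for a multiple of the identity. The projection onto the centered ball of radius $L$ is $\Pi_L$. The letter $C$ denotes an absolute constant whose value may change.

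### 2.1 A Debiased Version of the Approximated-SAEM

#### 2.1.1 Exponential Family

We fix a reference point $\theta_0$ and make two assumptions.

**(M1)** With respect to a $\sigma$-finite measure,
$$q(y,z;\theta)=\exp\big(\langle\theta,S(y,z)\rangle-\psi(\theta)\big).$$
On a neighborhood of the closed ball of radius 2 around $\theta_0$, the function $\psi$ is finite and $\nabla^2\psi\preceq1$.

**(M2)** We can simulate $(y,z)\sim q(\cdot,\cdot;\theta)$ and evaluate $S$, $\nabla\psi$, $\nabla^2\psi$ and the M-step $\hat\theta=(\nabla\psi)^{-1}$.

At an interior point of the natural parameter space, the bound in (M1) is obtained by rescaling $S$. Assumption (M2) gives no access to the posterior or to the observed likelihood. Costs count these primitives, operations on real numbers, and uniform or Gaussian draws. A randomized algorithm can be rerun with the same seed.

In this section we translate $\theta$ and $S$, and change the base measure, so that $\theta_0=0$, $\psi(0)=0$ and $\nabla\psi(0)=0$. The exact E-step $U(y)=\mathbb E_0[S\mid y]$ is then the score at $0$. We set
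$$I=I(0)=\mathbb E_0[UU^\top],\qquad \Sigma=\nabla^2\psi(0),$$
so that $I\preceq\Sigma\preceq1$. We write $\|\cdot\|_2$ for the $L^2$ norm under $\mathbb E_0$.

An *approximate E-step* is any procedure, possibly randomized, which maps $y$ to a bounded vector $W(y)\in\mathbb R^p$. An example is $\Pi_LS(y,\tilde z)$, where $\tilde z$ follows a tempered or variational posterior. Let $\bar W(y)=\mathbb E[W(y)\mid y]$. The *information retained* by $W$ is
$$J(W)=I-\mathbb E_0\big[(\bar W-U)(\bar W-U)^\top\big]=\mathbb E_0\big[\bar WU^\top+U\bar W^\top-\bar W\bar W^\top\big].\tag{1}$$
The difference $\bar W-U$ is the bias that hypothesis (A) of [4] sends to zero. Here it stays fixed.

#### 2.1.2 The Algorithm and its Variance

The approximated-SAEM moves its current statistic $s$ in the direction $W(y_i)-s$. The vector $s$ is the mean of the exact E-step under the current model. We replace it by a draw of the approximate E-step under that model.

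Let $\langle x,x'\rangle_*=x^\top\Sigma^{-1}x'$, with norm $|\cdot|_*$. For $r>0$, let $\mathcal K=\{|s|_*\le r\}$, and let $\Pi_{\mathcal K}$ be the projection for this norm. Given $\lambda>0$ with $J(W)\succeq\lambda$, set $\gamma_k=8/(\lambda(k+1))$. Starting from $s_0=0$, the *debiased SAEM* iterates three steps.

**S-step:** Draw $i$ uniformly in $\{1,\dots,N\}$, simulate $y'\sim q(\cdot;\theta_{k-1})$, and run $W$ on $y_i$ and on $y'$.

**SA-step:** Set $s_k=\Pi_{\mathcal K}\big(s_{k-1}+\gamma_k(W(y_i)-W(y'))\big)$.

**M-step:** Set $\theta_k=\hat\theta(s_k)$.

**Theorem 2.1 (Variance of the debiased SAEM).** *Assume (M1) and (M2). Let $W$ be bounded by $L\ge1$, with $J=J(W)\succeq\lambda>0$. Set*
$$B=\mathbb E_0[\bar WU^\top],\qquad \zeta=\frac1N\sum_{i=1}^N\bar W(y_i)-\mathbb E_\theta W,\qquad \omega=r+\frac1{r\sqrt N}.$$
*There is $\Gamma=(2L/\lambda)^C$ such that, if $\Gamma\omega\le1$, $|\theta|\le r\sqrt\lambda/2$ and $k\ge N^2$, then*
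$$N\,\mathbb E_\theta|\theta_k-\theta-B^{-1}\zeta|^2\le\Gamma\omega^2,\tag{2}$$
$$N\,\mathbb E_\theta\big[(\theta_k-\theta)(\theta_k-\theta)^\top\big]\preceq J^{-1}+\Gamma\omega.\tag{3}$$

After this correction, the bias of the sampler only enters through its square, as a loss of information.

*Proof.* In this proof, $\lesssim$ and $O(\cdot)$ hide factors $(2L/\lambda)^C$.

*The linear term.* Let $V=\mathbb E_0[\bar W\bar W^\top]$, so that $J=B+B^\top-V$. Then $x^\top Bx\ge\lambda|x|^2/2$, and $\|B^{-1}\|\le2/\lambda$. Expanding $(B-J)J^{-1}(B-J)^\top\succeq0$ gives $V\preceq BJ^{-1}B^\top$. The vector $\zeta$ is centered, and Lemma B.1(b) gives $N\operatorname{Cov}_\theta(\zeta)\preceq V+O(r)$. Hence
$$N\operatorname{Cov}_\theta(B^{-1}\zeta)\preceq J^{-1}+O(r).$$
By the Cauchy–Schwarz inequality, (3) follows from (2).

*The mean field.* We have $\Sigma\succeq\lambda$. By Lemma B.1(b) and the smallness of $r$, the function $\psi$ is $\lambda/2$-strongly convex on the ball of radius $4r/\lambda\le1$. For $s\in\mathcal K$ we have $|s|\le r$, so $\langle\nabla\psi(\theta')-s,\theta'\rangle>0$ on the boundary of this ball. Therefore $\hat\theta(s)$ exists and lies inside it.

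Let $G(s)=\mathbb E_{\hat\theta(s)}W$. By the same lemma, the Jacobians on $\mathcal K$ satisfy
$$D\hat\theta=\Sigma^{-1}+O(r),\qquad DG=B\Sigma^{-1}+O(r).\tag{4}$$
Moreover $\langle x,B\Sigma^{-1}x\rangle_*\ge\frac\lambda2|\Sigma^{-1}x|^2\ge\frac\lambda2|x|_*^2$. As $r$ is small,
$$\langle s-s',G(s)-G(s')\rangle_*\ge\tfrac\lambda4|s-s'|_*^2\qquad\text{on }\mathcal K.$$

*The recursion.* Let $s^*=\nabla\psi(\theta)$, so that $|s^*|_*\le r/2$. Let $s^\circ=s^*+\Sigma B^{-1}\zeta$, and consider the event $\mathcal E=\{|s^\circ-s^*|_*\le r/2\}$. On $\mathcal E$, we have $s^\circ\in\mathcal K$. By (4), the vector $v=\zeta+G(s^*)-G(s^\circ)$ satisfies $|v|_*\lesssim r|\zeta|$.

Given the data and the past, $W(y_i)-W(y')$ has mean $v+G(s^\circ)-G(s_{k-1})$. Let $a_k=\mathbb E[|s_k-s^\circ|_*^2\mid y_1,\dots,y_N]$. Since the projection is a contraction, on $\mathcal E$,
$$a_k\le\Big(1-\frac{\lambda\gamma_k}4\Big)a_{k-1}+\frac{4\gamma_k}\lambda|v|_*^2+\frac{4L^2\gamma_k^2}\lambda .$$
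The first factor equals $(k-1)/(k+1)$. Multiplying by $k(k+1)$ and summing gives $a_k\lesssim r^2|\zeta|^2+1/k$. By (4), the same bound holds for the conditional mean of $|\theta_k-\theta-B^{-1}\zeta|^2$.

Outside $\mathcal E$ we have $r\lesssim|\zeta|$, so this squared error is $\lesssim|\zeta|^2\lesssim|\zeta|^4/r^2$. Finally, $\mathbb E|\zeta|^2\le L^2/N$ and $\mathbb E|\zeta|^4\le CL^4/N^2$, which proves (2). □

### 2.2 Sufficiency of Approximate E-Steps

We now start from an arbitrary algorithm. To a bounded function $W(y)$, we associate the statistic and the *surrogate model*
$$Z=\frac1{\sqrt N}\sum_{i=1}^NW(y_i),\qquad \tilde q(y;\theta)=\exp\big(\langle\theta,W(y)\rangle-\tilde\psi(\theta)\big)\,q(y;0),$$
where $\tilde\psi$ normalizes the density. Expectations for independent observations from the surrogate are written $\tilde{\mathbb E}_\theta$. In that model $Z$ is exactly sufficient, and the Fisher information at $0$ is $\operatorname{Cov}_0(W)$.

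**Theorem 2.2 (Computational sufficiency).** *Assume (M1) and (M2). Let $H\ge1$, $\varepsilon\in(0,1)$ and $N\ge(2pH/\varepsilon)^C$. Let $f$ be any randomized algorithm which maps $N$ observations to the unit ball of $\mathbb R^m$.*

*With at most $(Ne^{H^2})^C$ calls to $f$, simulations and vector operations, one can construct a function $W$ bounded by $L=CpH^2/\varepsilon^2$. An evaluation of $W$ has at most the same cost. With probability at least $1-1/N$ over the construction:*

*(i) $\|\operatorname{Cov}_0(W)-J(W)\|\le\varepsilon$.*

*(ii) $|\mathbb E_\theta f-\tilde{\mathbb E}_\theta f|\le\varepsilon$ for all $|\theta|\le H/\sqrt N$.*

*(iii) There is a $(CH/\varepsilon)$-Lipschitz map $\kappa$, from $\mathbb R^p$ to the closed convex hull of the range of $f$, such that*
$$|\mathbb E_\theta f-\mathbb E_\theta\kappa(Z)|\le\varepsilon\qquad\text{for all }|\theta|\le H/\sqrt N.$$

Suppose that an algorithm chooses among $m$ decisions, encoded as basis vectors. Then $\kappa(Z)$ is a probability vector, that is, a randomized decision rule. Its law is within $\sqrt m\,\varepsilon$ of that of the algorithm in total variation. The two procedures therefore have nearly the same local risk for all bounded losses at once.

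Parts (i) and (ii) give the matching limitation. The algorithm obeys, up to $\varepsilon$, every bound valid in an exponential family whose information is close to $J(W)$. The Neyman–Pearson bound is an example.

Neither the number of calls nor the required sample size depends on the dimensions of $y$ and $z$. The theorem thus applies when the exact E-step is exponentially more expensive than $f$.

The function $W$ is obtained by regressing $S$ on random features. Each feature inserts $y$ into a simulated data set and runs $f$. Let $U^L=\mathbb E_0[\Pi_LS\mid y]$.

**Lemma 2.3.** *Let $\varphi$ be a random function of $y$, with values in the unit ball of $\mathbb R^m$, which can be drawn and then evaluated. For a function $W$, put $e=U^L-W$ and*
$$\Delta(W)=\mathbb E_\varphi\big\|\mathbb E_0[e\varphi^\top]\big\|_F^2+|\mathbb E_0e|^2+\big\|\mathbb E_0[eW^\top]\big\|_F^2 .$$
*For $L\ge1$ and $\delta\in(0,1)$, one can construct a random function $W$, bounded by $L$, with $\mathbb E\Delta(W)\le\delta^2$. The construction and each evaluation use at most $(2L/\delta)^C$ draws, evaluations of features and vector operations.*

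*Proof.* Start from $W_0=0$. At step $j$, draw a fresh $\varphi_j$ and a fresh pair $(y^j,z^j)\sim q(\cdot,\cdot;0)$. Set
$$k_j(y,y')=\langle\varphi_j(y),\varphi_j(y')\rangle+1+\langle W_j(y),W_j(y')\rangle,$$
$$W_{j+1}(y)=\Pi_L\Big(W_j(y)+\eta\,k_j(y,y^j)\big(\Pi_LS(y^j,z^j)-W_j(y^j)\big)\Big).$$
Let $e_j=U^L-W_j$. For independent $y,y'\sim q(\cdot;0)$, the conditional mean of $k_j(y,y')\langle e_j(y),e_j(y')\rangle$ given $W_j$ is $\Delta(W_j)$. The map $\Pi_L$ is a contraction which fixes $U^L(y)$, and $|k_j|\le3L^2$. Hence
$$\mathbb E\|e_{j+1}\|_2^2\le\mathbb E\|e_j\|_2^2-2\eta\,\mathbb E\Delta(W_j)+36\eta^2L^6 .$$
Summing over $j<M$ gives
$$\frac1M\sum_{j<M}\mathbb E\Delta(W_j)\le\frac{L^2}{2\eta M}+18\eta L^6 .$$
Take $\eta=\delta^2/(36L^6)$ and $M=\lceil36L^8/\delta^4\rceil$, and return $W_j$ for a uniform index $j<M$. We store the features and the values at the points $y^j$. Evaluating $W_j$ at a new point then takes at most $M$ steps of the recursion. □

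*Proof of Theorem 2.2.* We let $f$ shuffle its input first, which does not change its law on i.i.d. data. Let
$$\varphi(y)=f(y,y_2,\dots,y_N),$$
where $y_2,\dots,y_N\sim q(\cdot;0)$ and the seed of $f$ are drawn once and kept fixed.

Let $\beta=c\varepsilon^2/H^2$, for a small absolute constant $c$, and let $L=p/\beta$. The assumption on $N$ ensures that
$$\sqrt N\ge L^3H/\beta^2 .\tag{5}$$
Apply Lemma 2.3 with $\delta=\beta e^{-C_0H^2/2}/N$, where $C_0$ is the absolute constant of (8) below. By Markov's inequality, with probability at least $1-1/N$,
$$\Delta(W)\le\beta^2e^{-C_0H^2}/N .\tag{6}$$
We work on this event. Up to (8) we only use $\Delta(W)\le\beta^2$, so the choice of $C_0$ is not circular.

*Proof of (i).* Lemma B.1(a) gives $\|U-U^L\|_2\le C\beta$. For a unit vector $u$,
$$\|\langle u,W\rangle\|_2^2\le\beta+\|\langle u,U^L\rangle\|_2\,\|\langle u,W\rangle\|_2 .$$
It follows that
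$$\mathbb E_0[WW^\top]\preceq C,\qquad|\mathbb E_0W|\le C\beta,\qquad\big\|\mathbb E_0[(U-W)W^\top]\big\|\le C\beta .\tag{7}$$
With (1), this gives $\|\operatorname{Cov}_0(W)-J(W)\|\le C\beta\le\varepsilon$.

*Proof of (ii).* Fix $|\theta|\le H/\sqrt N$. Let
$$\ell=\frac{q(\cdot;\theta)}{q(\cdot;0)},\qquad\tilde\ell=\frac{\tilde q(\cdot;\theta)}{q(\cdot;0)},\qquad\ell_s=(1-s)\ell+s\tilde\ell,\quad s\in[0,1].$$
Lemma B.1(c), together with (5) and (7), gives
$$\|\ell_s-1\|_2^2\le C_0H^2/N,\tag{8}$$
$$\tilde\ell-\ell=-\langle\theta,e\rangle+\rho,\qquad\|\rho\|_2\le C\beta H/\sqrt N .\tag{9}$$
Here $\rho$ is the sum of $\langle\theta,U^L-U-\mathbb E_0W\rangle$ and the difference of the two second-order remainders.

Fix a unit vector $a\in\mathbb R^m$. Let $\mathbb E^s$ denote expectation for i.i.d. observations with density $\ell_s\,q(\cdot;0)$, and put
$$\Phi(s)=\mathbb E^s\langle a,f\rangle,\qquad g(y)=\mathbb E^s\langle a,f(y,y_2,\dots,y_N)\rangle-\Phi(s).$$
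By symmetry, $\Phi'(s)=N\,\mathbb E_0[(\tilde\ell-\ell)g]$. We bound the two terms of (9) separately.

For the term $\rho$, we use that one observation has little influence on average. Inequality (A.1) gives $\mathbb E_0[\ell_sg^2]\le1/N$. Since $|g|\le2$, Chebyshev's inequality and (8) yield
$$\mathbb E_0[g^2]\le\frac2N+4\,\mathbb P_0(\ell_s<1/2)\le\frac{CH^2}N .$$
Therefore $N|\mathbb E_0[\rho g]|\le C\beta H^2$.

For the term $\langle\theta,e\rangle$, note that $g+\Phi(s)$ is an average of features $\langle a,\varphi\rangle$, with the other observations drawn under $\mathbb E^s$. The density of this law with respect to the one used in the construction is $\prod_{i\ge2}\ell_s(y_i)$. By (8), its second moment is at most $e^{C_0H^2}$. The Cauchy–Schwarz inequality and (6) give
$$|\mathbb E_0[eg]|\le\big(e^{C_0H^2/2}+1\big)\sqrt{\Delta(W)}\le2\beta/\sqrt N .$$
Altogether, $|\Phi'(s)|\le C\beta H^2+2\beta H\le\varepsilon$. Integrating over $s$ and optimizing over $a$ proves (ii).

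*Proof of (iii).* Let $b=\sqrt\beta$, and let $\xi$ be an independent standard Gaussian vector in $\mathbb R^p$. Define
$$\kappa_0(x)=\mathbb E_0[f\mid Z+b\xi=x],\qquad\kappa(x)=\mathbb E\,\kappa_0(x+b\xi).$$
Both maps take values in the required convex set. As $\kappa$ is a Gaussian smoothing of a map bounded by 1, its derivatives of order $j\le3$ have norm at most $C/b^j$.

Write $h=\sqrt N\theta$. The likelihood ratio of the surrogate sample is $\Lambda(Z)$, where $\Lambda(x)=\exp(\langle h,x\rangle-N\tilde\psi(\theta))$. By the definition of $\kappa_0$,
$$\mathbb E_0\big[\Lambda(Z+b\xi)\,(f-\kappa_0(Z+b\xi))\big]=0 .$$
Consequently,
$$|\tilde{\mathbb E}_\theta f-\tilde{\mathbb E}_\theta\kappa(Z)|\le2\,\mathbb E_0|\Lambda(Z)-\Lambda(Z+b\xi)|=2\,\mathbb E\big|1-e^{b\langle h,\xi\rangle}\big|\le CbH .$$

It remains to compare the means of $\kappa(Z)$ in the two models. By (6), (7) and (9), the means of $W$ differ by at most $C\beta H/\sqrt N$. By (8), the means of $W^\top QW$ differ by at most $CL^2H/\sqrt N$ whenever $\|Q\|\le1$. We replace the observations one at a time and expand $\kappa$ to the second order, as in Lindeberg's method. This gives
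$$|\mathbb E_\theta\kappa(Z)-\tilde{\mathbb E}_\theta\kappa(Z)|\le C\Big(\frac{\beta H}b+\frac{L^2H}{b^2\sqrt N}+\frac{L^3}{b^3\sqrt N}\Big)\le C\sqrt\beta\,H,$$
by (5). Adding the bound $C\beta H^2$ obtained for (ii), the total is at most $\varepsilon$ when $c$ is small enough. □

When $W$ retains information in every direction, the output of the debiased SAEM can replace $Z$. This is the sense in which these algorithms form a locally complete class.

**Corollary 2.4.** *On the event of Theorem 2.2, suppose that $J(W)\succeq\lambda>0$ and $N\ge(2pH/(\varepsilon\lambda))^C$. Run the debiased SAEM with $W$, $r=N^{-1/4}$ and $k=N^2$. Then, for all $|\theta|\le H/\sqrt N$,*
$$\Big|\mathbb E_\theta f-\mathbb E_\theta\,\kappa\big(\sqrt N(\mathbb E_0W+B\theta_k)\big)\Big|\le2\varepsilon .$$

*Proof.* We have $Z=\sqrt N(\mathbb E_\theta W+\zeta)$ and $\|B\|\le L$. Lemma B.1(c) gives $|\mathbb E_\theta W-\mathbb E_0W-B\theta|\le CL|\theta|^2$. Hence
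$$\big|Z-\sqrt N(\mathbb E_0W+B\theta_k)\big|\le CLH^2/\sqrt N+L\sqrt N\,|\theta_k-\theta-B^{-1}\zeta| .$$
We conclude by (2), with $\omega=2N^{-1/4}$, and by the Lipschitz bound on $\kappa$. □

## 3 Application to Mixed-Effects Models

The previous results are local. We now use them to characterize the mixed-effects models that can be estimated efficiently over the whole parameter set.

### 3.1 Efficiency, Global Search and Sampling

Each individual has a random effect $z\in\mathbb R^d$. The observation $y$ is generated from $z$ by an arbitrary kernel which does not depend on the parameters. For a centered probability measure $\pi$, the law of $z$ is
$$\pi_{\theta,t}(dz)\propto\exp\big(\langle\theta,z\rangle-t|z|^2/2\big)\,\pi(dz).$$
The parameter $\theta\in\mathbb R^d$ is unknown, and $t\ge0$ is known. Thus $S=z$ and $p=d$. We write $\psi_t$ for the log-partition function and $I_t$ for the Fisher information.

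The main example is $\pi=\mathcal N(0,1)$ in $\mathbb R^d$. Then $z\sim\mathcal N\big(\frac\theta{1+t},\frac1{1+t}\big)$. This is the nonlinear mixed-effects model with unknown population mean and any known variance in $(0,1]$.

We consider a sequence of such models, indexed by $d$. Algorithms receive $d$, $t$, a radius $D\ge1$ and an accuracy $\varepsilon\in(0,1)$. *Polynomial* means bounded by a fixed polynomial in $d$, $t$, $D$ and $1/\varepsilon$, and also in $N$ for the cost of an estimator.

**(M3)** For all $\theta$ and $t$, we have $\operatorname{Cov}(\pi_{\theta,t})\preceq1$. For $|\theta|\le D$, the primitives of (M2) have polynomial cost, and $I_t(\theta)\succeq\lambda$ with $1/\lambda$ polynomial.

The covariance bound holds in the Gaussian case, and it gives (M1) at every reference point. We compare three properties, each required for all $d$, $t$, $D$, $\varepsilon$ and all $|\theta|\le D$.

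**(E)** *Efficient estimation.* There is an estimator $A$ of polynomial cost such that, for all $N$ above a polynomial threshold,
$$N\,\mathbb E_\theta\big[(A-\theta)(A-\theta)^\top\big]\preceq I_t(\theta)^{-1}+\varepsilon .$$

**(G)** *Global search.* There is an estimator $A$ of polynomial sample size and cost such that $\mathbb P_\theta(|A-\theta|\le\varepsilon)\ge3/4$.

**(S)** *Posterior sampling.* There is an algorithm of polynomial cost which, given $\theta$ and $y$, returns $\hat z$ with the following property. When $(y,z)$ follows the model, the laws of $(y,\hat z)$ and $(y,z+\varepsilon\xi)$ are within $\varepsilon$ in total variation. Here $\xi$ is an independent standard Gaussian vector.

**Theorem 3.1 (Efficiency is search plus sampling).** *Under (M3), property (E) holds if and only if both (G) and (S) hold.*

Properties (G) and (S) correspond to the two difficulties addressed in [4], namely local maxima and intractable sampling. The theorem says that an efficient method must overcome both, and that there is no third difficulty.

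Property (S) is a real restriction, by a standard cryptographic argument; compare [19]. Take $\pi$ Gaussian and $y=(z+d\,\xi',F(\operatorname{sign}z))$, where $\xi'$ is standard Gaussian and $F$ is computable in polynomial time. The first component alone gives (M3) and (G). At $\theta=0$ and $t=0$, replacing it by $d\,\xi'$ changes the law of $y$ by $O(d^{-1/2})$ in total variation. A sampler with $\varepsilon=d^{-2}$ therefore inverts $F$ with probability $1-O(d^{-1/2})$. So (E) fails whenever $F$ is one-way for the model of computation considered.

### 3.2 From an Efficient Estimator to a Sampler

Assume (E). Chebyshev's inequality gives (G). We prove (S) in three steps. Throughout, Lemma B.1(d) gives
$$\|I_t(\theta)-I_t(\theta')\|\le Cd\,|\theta-\theta'|^{1/2}\qquad\text{for }|\theta-\theta'|\le1.\tag{10}$$
In the first two steps, $A$ is the estimator with radius $D+1$ and accuracy $\alpha\le1/2$, and $\lambda$ refers to this radius. "Large $N$" means above a threshold polynomial in $d$, $t$, $D$ and $1/\alpha$.

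*Step 1: the estimator is nearly unbiased.* We follow the argument of Hodges and Lehmann [20]. Fix $|\theta|\le D+1/2$ and a unit vector $a$. Put
$$\sigma^2=a^\top I_t(\theta)^{-1}a\in[1,1/\lambda],\qquad v=I_t(\theta)^{-1}a/\sigma^2,\qquad\theta(s)=\theta+sv/\sqrt N .$$
Let $b(s)=\sqrt N\langle a,\mathbb E_{\theta(s)}A-\theta(s)\rangle$, for $|s|\le2/(\lambda\sqrt\alpha)$. For large $N$, this segment lies in the ball of radius $D+1$, and (10) gives
$$\frac1{v^\top I_t(\theta(s))v}\ge\sigma^2-\alpha,\qquad a^\top I_t(\theta(s))^{-1}a\le\sigma^2+\alpha .$$
Since $\langle a,v\rangle=1$, the information inequality (A.2) and (E) yield
$$(\sigma^2-\alpha)(1+b')^2+b^2\le\sigma^2+2\alpha,\qquad\text{so}\qquad2(\sigma^2-\alpha)\,b'\le3\alpha-b^2 .$$
Hence $b'\le-\lambda b^2/4$ wherever $b^2>6\alpha$.

Suppose that $b(0)^2>6\alpha$. Move forward if $b(0)<0$, and backward otherwise. Then $1/|b|$ decreases at rate at least $\lambda/4$, and reaches zero inside the segment. This contradicts $b^2\le\sigma^2+2\alpha$. We conclude that
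$$\sqrt N\,|\mathbb E_\theta A-\theta|\le\sqrt{6\alpha}\qquad\text{for }|\theta|\le D+1/2.\tag{11}$$

*Step 2: the estimator yields an accurate E-step.* Take a reference point in the ball of radius $D$, and use the normalization of Section 2 around it. Let $Y=\sqrt NA$. For $\theta=h/\sqrt N$ with $|h|\le1$, we have $|\mathbb E_\theta Y-h|\le\sqrt{6\alpha}$ by (11), and $\mathbb E_\theta|Y|^2\le6d/\lambda$ by (E).

Let $R=d/(\lambda\alpha)$ and $Y'=Y\mathbf 1_{\{|Y|\le R\}}$. Then $|\mathbb E_\theta(Y-Y')|\le6\alpha$. Apply Theorem 2.2 to $f=Y'/R$, with $H=1$ and accuracy $\alpha/R$. When the construction succeeds,
$$|\tilde{\mathbb E}_\theta Y'-h|\le C\sqrt\alpha\quad\text{for all }|h|\le1,\qquad\mathbb E_0[Y'Y'^\top]\preceq I^{-1}+\alpha .\tag{12}$$

Write $J=J(W)$. Take $h=\eta u$, where $|u|=1$ and $\eta=\alpha^{1/6}$. For large $N$, Theorem 2.2(i) and Lemma B.1(c) give $N\|\tilde\ell-1\|_2^2\le\eta^2(u^\top Ju+C\alpha)$. The chi-square divergence between the surrogate samples at $\theta$ and at $0$ is therefore
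$$\chi^2=\big(1+\|\tilde\ell-1\|_2^2\big)^N-1\le\eta^2\big(u^\top Ju+C\eta^2\big).$$
By the Cauchy–Schwarz inequality,
$$\langle Iu,\tilde{\mathbb E}_\theta Y'-\mathbb E_0Y'\rangle^2\le\chi^2\,\mathbb E_0\langle Iu,Y'\rangle^2 .$$
Let $\iota=u^\top Iu\in[\lambda,1]$. With (12), we obtain
$$\eta^2\iota^2-C\eta\sqrt\alpha\le\eta^2\big(u^\top Ju+C\eta^2\big)(\iota+\alpha).$$
Since $u^\top Ju\le1$, this gives $u^\top(I-J)u\le C\alpha^{1/3}/\lambda$. By (1),
$$\|W-U\|_2^2=\operatorname{tr}(I-J)\le Cd\,\alpha^{1/3}/\lambda .$$
A failure of the construction adds at most $2(L^2+d)/N$ to the mean squared error. This is below $\alpha$ for large $N$.

We now undo the centering. For every $|\theta|\le D$, $t\ge0$ and $\nu>0$, we have obtained a randomized procedure $T_{\theta,t}$ such that, under the model with parameters $(\theta,t)$,
$$\mathbb E\big|T_{\theta,t}(y)-\mathbb E[z\mid y]\big|^2\le\nu .\tag{13}$$
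Its cost, construction included, is polynomial in $d$, $t$, $D$ and $1/\nu$.

*Step 3: accurate E-steps yield a sampler.* Fix $(\theta,t)$, and let $(y,z)$ follow the model. Let $\tau=\varepsilon^{-2}$ and $\delta=\tau/n$, for an integer $n$. With independent standard Gaussian vectors $\xi_k$, define
$$x_0=\theta,\qquad x_{k+1}=x_k+\delta z+\sqrt\delta\,\xi_k,\qquad t_k=t+k\delta .$$
Then $(x_n-\theta)/\tau=z+\varepsilon\xi$, where $\xi$ is standard Gaussian and independent of $(y,z)$. By Bayes' formula, given $x_0,\dots,x_k$, the pair $(y,z)$ follows the model with parameters $(x_k,t_k)$. So (13) can be used along the path.

The path has polynomial size. Indeed, the weight $e^{-t|z|^2/2}$ decreases the mean of $|z|^2$, so $|\nabla\psi_t(0)|\le\sqrt d$. Hence $\mathbb E|z|^2\le d+(\sqrt d+D)^2$. By Markov's inequality, there is a radius $D'$, polynomial also in $1/\nu$, with $\mathbb P(|x_k|>D')\le\nu/d$ for all $k\le n$.

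Let $T_k(y,x)=T_{x,t_k}(y)$ if $|x|\le D'$, and $T_k(y,x)=\nabla\psi_{t_k}(x)$ otherwise. In the second case the conditional mean squared error is at most $d$. With $m_k=\mathbb E[z\mid y,x_0,\dots,x_k]$, we get
$$\mathbb E|T_k(y,x_k)-m_k|^2\le2\nu .$$
The sampler runs the recursion
$$\hat x_0=\theta,\qquad\hat x_{k+1}=\hat x_k+\delta\,T_k(y,\hat x_k)+\sqrt\delta\,\xi_k,$$
with an independent seed for each $T_k$. It returns $\hat z=(\hat x_n-\theta)/\tau$.

We compare the laws of the two paths, jointly with $y$ and the seeds. Given $y$ and the past, the true increment $w$ is a Gaussian mixture, and the gradient of its log-density is $m_{k+1}-w/\delta$. For the sampler, this gradient is $T_k-w/\delta$. The chain rule and the logarithmic Sobolev inequality (A.3) bound the Kullback–Leibler divergence of the true law from that of the sampler by
$$\frac\delta2\sum_{k<n}\mathbb E|m_{k+1}-T_k|^2=\frac\delta2\sum_{k<n}\Big(\mathbb E|m_{k+1}-m_k|^2+\mathbb E|m_k-T_k|^2\Big)\le\frac{\delta d}2+\tau\nu .$$
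We used that $(m_k)$ is a martingale whose total variance is at most $d$.

Take $n=\lceil d\varepsilon^{-4}\rceil$ and $\nu=\varepsilon^4$. The divergence is at most $2\varepsilon^2$, and Pinsker's inequality gives (S). □

### 3.3 From a Sampler to an Efficient Estimator

Assume (G) and (S). We use two inverse-polynomial quantities $\alpha$ and $r$, chosen in this order.

*Finding a reference point.* Split the first $\lceil\sqrt N\rceil$ observations into blocks. Run the estimator of (G) on each block, with accuracy $r\sqrt{\lambda/d}/4$. Take the coordinatewise median and project it onto the ball of radius $D$. By Hoeffding's inequality, the result $\theta_0$ satisfies
$$|\theta_0-\theta|\le r\sqrt\lambda/4,$$
except with probability $d\,e^{-n_b/8}$. Here $n_b$, the number of blocks, is of the order of $\sqrt N$ divided by a polynomial.

*Building the E-step.* Run the sampler at $\theta_0$ with accuracy $\alpha$, and put
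$$W=\Pi_L\big(\hat z-\nabla\psi_t(\theta_0)\big),\qquad L^2=d/\sqrt\alpha .$$
Under $\theta_0$, the vector $X=z+\alpha\xi-\nabla\psi_t(\theta_0)$ satisfies $\mathbb E[X\mid y]=U$ and $\mathbb E|X|^4\le Cd^2$. Let $\mathrm{TV}(y)$ be the total variation error of the sampler given $y$. Its mean is at most $\alpha$, and
$$|\bar W-U|\le2L\,\mathrm{TV}(y)+\mathbb E\big[|X-\Pi_LX|\,\big|\,y\big].$$
Therefore $\|\bar W-U\|_2^2\le8L^2\alpha+Cd^2/L^2\le Cd\sqrt\alpha$. When the reference point is accurate, (1) and (10) give
$$J(W)\succeq I_t(\theta)-Cd(\sqrt\alpha+\sqrt r).$$
For small $\alpha$ and $r$, this implies $J(W)\succeq\lambda/2$ and $J(W)^{-1}\preceq I_t(\theta)^{-1}+\varepsilon/4$.

*Running the SAEM.* Apply Theorem 2.1 around $\theta_0$, with $\lambda/2$, to the $N'$ remaining observations. Choose $r$, and then the threshold on $N$, so that $\Gamma\omega\le\varepsilon/4$. Given an accurate reference point, the risk matrix is at most $(I_t(\theta)^{-1}+\varepsilon/2)/N'$.

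In all cases the iterates stay within distance 1 of $\theta_0$, since this only requires $\Sigma\succeq\lambda$. An inaccurate reference point thus adds at most $(2D+1)^2d\,e^{-n_b/8}$ to the risk. Since $N/N'=1+O(N^{-1/2})$, property (E) holds above a polynomial threshold. This completes the proof of Theorem 3.1. □

### 3.4 Discussion and Perspective

The approximated-SAEM was proposed as a way around intractable sampling. Our results show how far this idea goes. Once arbitrary bounded E-steps are allowed, no other algorithm extracts more local information, up to the overhead of Theorem 2.2. The choice of a method then reduces to a prediction problem: approximate $S$ from $y$ within the available budget. Its quality can be measured by simulation alone, because (1) can be rewritten as
$$J(W)=\Sigma-\mathbb E_0\big[(S-\bar W)(S-\bar W)^\top\big].$$
This is the missing information principle [21], with the error of the affordable predictor in place of the posterior variance.

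The results have limits. We treat canonical exponential families, and not the curved ones of [4]. The overhead of Theorem 2.2 is polynomial in $N$ only for $H^2=O(\log N)$. We do not bound the cost of the final map $\kappa$, a Lipschitz function of $p$ variables; Theorem 3.1 does not use this map. The sampler is accurate for observations drawn from the model, and its construction uses the estimator at smaller variances of the random effects. Finally, we say nothing on how to achieve (G), the task for which tempering was designed.

## Appendix A. Three Classical Inequalities

**Projection inequality** ([8], Chapter 11). Let $F$ be a square-integrable function of independent variables $y_1,\dots,y_N$ and of an independent seed. Then
$$\sum_{i=1}^N\operatorname{Var}\big(\mathbb E[F\mid y_i]\big)\le\operatorname{Var}F .\tag{A.1}$$

**Information inequality.** Consider a one-parameter exponential family, or a marginal of one, with Fisher information $\mathcal I(s)$. If a statistic $F$ has locally bounded second moments, then $s\mapsto\mathbb E_sF$ is smooth and
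$$\Big(\frac d{ds}\mathbb E_sF\Big)^2\le\mathcal I(s)\operatorname{Var}_sF .\tag{A.2}$$

**Gaussian logarithmic Sobolev inequality** [22]. Let $g$ be the density of $\mathcal N(a,\delta)$ on $\mathbb R^d$, and let $\mu$ be a smooth positive probability density. Then
$$\int\mu\log\frac\mu g\le\frac\delta2\int\mu\,\Big|\nabla\log\frac\mu g\Big|^2 .\tag{A.3}$$

## Appendix B. Estimates for Exponential Families

**Lemma B.1.** *Assume (M1), with the normalization of Section 2. Let $|\theta|\le1$ and $L\ge1$.*

*(a) For $|u|=1$ and $1\le j\le8$, $\mathbb E_\theta|\langle u,S\rangle|^j\le C$. Moreover, $\mathbb E_\theta|S|^4\le Cp^2$ and $\mathbb E_\theta|S-\Pi_LS|^2\le Cp^2/L^2$.*

*(b) On the unit ball, $\nabla^2\psi$ is $C$-Lipschitz. If $|W|\le L$, the Jacobian of $\mathbb E_\theta W$ is $\operatorname{Cov}_\theta(W,S)$. This matrix, $\operatorname{Cov}_\theta(W)$ and $\mathbb E_\theta[WW^\top]$ are $CL^2$-Lipschitz in $\theta$.*

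*(c) Let $W$ be a function of $y$ bounded by $L$, and suppose that $L|\theta|\le1/4$. Then*
$$\Big\|\frac{q(\cdot;\theta)}{q(\cdot;0)}-1-\langle\theta,U\rangle\Big\|_2\le C|\theta|^2,\qquad\Big|\frac{\tilde q(\cdot;\theta)}{q(\cdot;0)}-1-\langle\theta,W-\mathbb E_0W\rangle\Big|\le CL^2|\theta|^2 .$$

*(d) $I(\theta)\succeq I(0)-Cp\,|\theta|^{1/2}$.*

*Proof.* (a) On the ball of radius 2, we have $0\le\psi(\theta')\le|\theta'|^2/2$. Hence
$$\mathbb E_\theta e^{\pm\langle u,S\rangle}=e^{\psi(\theta\pm u)-\psi(\theta)}\le e^2,$$
which bounds the moments. For the last two claims, use $|S|^4\le p\sum_iS_i^4$ and $|S-\Pi_LS|^2\le|S|^4/L^2$.

(b) For a scalar $F$ with locally bounded second moments, $\nabla_\theta\mathbb E_\theta F=\operatorname{Cov}_\theta(S,F)$. Since $\nabla^2\psi\preceq1$, this vector has norm at most $(\mathbb E_\theta F^2)^{1/2}$. Apply this to the one-dimensional projections of $S$ and $W$ and to their pairwise products, and use (a).

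(c) Let $x=\langle\theta,S\rangle-\psi(\theta)$. The first ratio equals $\mathbb E_0[e^x\mid y]$, and
$$|e^x-1-\langle\theta,S\rangle|\le\psi(\theta)+\tfrac12x^2(1+e^x).$$
We have $\mathbb E_0x^8\le C|\theta|^8$ and $\mathbb E_0e^{4x}\le e^{\psi(4\theta)}\le C$. The Cauchy–Schwarz and Jensen inequalities give the first bound. The second is the same expansion for the bounded variable $W-\mathbb E_0W$.

(d) We have $I(\theta)=\operatorname{Cov}_\theta(\mathbb E_\theta[S\mid y])$. Expanding $\operatorname{Cov}_\theta(\mathbb E_\theta[S\mid y]-U^L)\succeq0$ gives
$$I(\theta)\succeq\operatorname{Cov}_\theta(U^L,S)+\operatorname{Cov}_\theta(S,U^L)-\operatorname{Cov}_\theta(U^L).$$
At $\theta=0$, the right side equals $I(0)-\operatorname{Cov}_0(U-U^L)$, which is at least $I(0)-Cp^2/L^2$ by (a). By (b), the right side is $CL^2$-Lipschitz in $\theta$. For $\theta\ne0$, take $L^2=p\,|\theta|^{-1/2}$. □
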